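# Power Envelopes for Clustered Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Hansen and Lee (2019) justify cluster-robust inference under conditions which tie cluster sizes to the number of finite moments. We determine how far any procedure can relax these conditions in their likelihood framework, where clusters are independent and observations share a correctly specified marginal distribution. Tests must control size under all within-cluster dependence, and power is measured at independent data.

For a scalar linear restriction in a regular parametric model we find the exact local power envelope for every sequence of cluster sizes. Robustness is asymptotically costless if and only if, for each $\kappa>\kappa^*$, a vanishing share of the $n$ observations lies in clusters larger than $\kappa\sqrt n$. The constant $\kappa^*$ is explicit. All root-$n$ power is lost if and only if this share tends to one for every $\kappa$. For a simple null we also give finite sample power bounds for arbitrary cluster sizes. They show that with $G\le\sqrt n$ clusters of equal size, detectability is governed by the $G^2$ most informative observations.

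## 1 Introduction

Cluster-robust tests have two attractions. They are valid whatever the dependence within clusters, and in large samples they lose no power if the observations happen to be independent. The theory of Hansen and Lee (2019) delivers both properties when the cluster sizes $n_1,\dots,n_G$ satisfy

$$
\frac{\left(\sum_{g=1}^G n_g^r\right)^{2/r}}{n}\le C,\qquad \max_{g\le G}\frac{n_g^2}{n}\to0, \tag{1}
$$

where $r\ge2$ is the number of uniformly integrable moments. Their Theorem 11, for the pooled maximum likelihood estimator (MLE), takes $r=2$, so equal clusters must be of bounded size. Many applications lie outside (1). Chiang, Sasaki and Wang (2023) find $\max_g n_g^2/n\ge1$ in 55% of the 31 articles they examine.

This paper asks how much of (1) is needed when the researcher may use any test. We work with a common, correctly specified marginal distribution. We require size control under all within-cluster dependence, and calculate the greatest power attainable when the data are in fact independent.

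Our main result is the exact local power envelope for a scalar linear restriction in a regular parametric model. It allows nuisance parameters, places no condition on the cluster sizes, and needs only two moments of the score. It yields a necessary and sufficient condition for robustness to be costless. The moment trade-off in (1) plays no part in this condition, but the $\sqrt n$ scale cannot be improved. For a one-sided 5% test of a Laplace location, equal clusters of size $\kappa\sqrt n$ are costless precisely when $\kappa\le\kappa^*\approx0.485$. For a normal mean their size must be $o(\sqrt n)$.

We then describe what is possible with larger clusters. For a simple null we bound the envelope on both sides, in finite samples, by functions of one divergence. In symmetric log-concave location models with regular tails and $G$ equal clusters, where $G\to\infty$ and $G\le\sqrt n$, this gives the optimal rate. In these models the moment trade-off is reversed. Heavier score tails improve the optimal rate, although they make the conventional score t-ratio fail sooner.

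The technical difficulty is that the null hypothesis contains every joint distribution with the given marginals. We show that a binary random effect is asymptotically least favorable. The matching test is a cluster-robust t-ratio of scores which are clipped on one side, at a level inversely proportional to the cluster size. Its null distribution need not be asymptotically normal. It controls size because it declines to reject when one cluster dominates, and the bias which dominating clusters can create is limited by the probability of observing one.

Asymptotic theory with growing clusters has also been developed by C. Hansen (2007) and Djogbenou, MacKinnon and Nielsen (2019). For random cluster sizes, Chiang, Sasaki and Wang (2023) characterize asymptotic normality of the conventional t-ratio and propose reweighting. Yomakou, Taamouti and Tsyawo (2026) study reweighted Z-estimators. These results concern particular procedures. Ibragimov and Müller (2010) obtain root-$n$ inference with a few large clusters by assuming a central limit theorem within each.

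The closest impossibility results are those of Kojevnikov and Song (2023). They show that a mean cannot be consistently discriminated with one cluster, and that the long-run variance cannot be consistently estimated when a cluster has size of order $n$. We show that root-$n$ inference already breaks down when most observations lie in clusters much larger than $\sqrt n$, and we calculate the transition exactly.

Several ideas are borrowed. The use of rare events in lower bounds goes back to Bahadur and Savage (1956). Clipped likelihood ratios and scores are central to robust testing (Huber, 1965; Rieder, 1978). Our finite sample test averages dependent e-values and multiplies independent ones, as in Vovk and Wang (2021). For i.i.d. contaminated data, Luo and Gao (2024) find that optimal interval lengths depend on the shape of the density. Ma, Verchand, Gao and Samworth (2026) study i.i.d. data with selective missingness. Our least favorable distributions imitate such selection, and our Gaussian rate equals theirs with missing fraction $1/G$.

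Section 2 defines the problem. Sections 3 and 4 present the local envelope and the thresholds. Sections 5 and 6 give the finite sample bounds and the rates for large clusters. Section 7 treats the conventional t-ratio. Proofs are in the Appendix.

## 2 Cluster Sampling and Valid Tests

We observe random vectors $X_{gj}$ for $g=1,\dots,G$ and $j=1,\dots,n_g$. The sizes $n_g$ are non-random and sum to $n$. In asymptotic statements they may depend on $n$ in any way.

For a distribution $F$, let $\mathcal P(F)$ be the set of joint distributions under which the clusters are mutually independent and every $X_{gj}$ has distribution $F$. This is the sampling model of Section 10 of Hansen and Lee (2019). It contains the i.i.d. distribution $F^n$.

Fix $0<\alpha<1/2$. A possibly randomized test $T\in[0,1]$ is *valid* for a set $\mathcal F_0$ of marginals if $E_QT\le\alpha$ for all $Q\in\mathcal P(F_0)$ and all $F_0\in\mathcal F_0$. The power envelope at $F$ is

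$$
\beta(\mathcal F_0,F)=\sup\left\{E_{F^n}T:\ T\text{ is valid for }\mathcal F_0\right\}. \tag{2}
$$

Requiring exact validity is not restrictive in large samples. A test with size $\alpha_n\le\alpha+o(1)$ becomes valid when multiplied by $\min(1,\alpha/\alpha_n)$, and its power changes by $o(1)$. Our asymptotic bounds therefore cover all tests with uniform asymptotic size control, including resampling methods.

We write $\Phi$ and $\phi$ for the standard normal distribution and density functions, $z=\Phi^{-1}(1-\alpha)$, and $x_+=\max(x,0)$. Densities and integrals refer to a common dominating measure. The constant $C$ may change between uses.

## 3 Local Power Envelope

Let the marginal be $F_\theta$, with density $f_\theta$ and $\theta\in\Theta\subset\mathbb R^k$. In Sections 3 and 4, unmarked expectations are under $F_{\theta_0}$.

**Assumption 1.** *$\Theta$ is compact with $\theta_0$ in its interior. The map $\theta\mapsto F_\theta$ is one-to-one and continuous in total variation. There is a score $S$, with $\mathcal I=E(SS')$ non-singular, such that as $\theta\to\theta_0$*

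$$
\int\left(\sqrt{f_\theta}-\sqrt{f_{\theta_0}}-\tfrac12(\theta-\theta_0)'S\sqrt{f_{\theta_0}}\right)^2=o\left(\|\theta-\theta_0\|^2\right).
$$

The last condition is differentiability in quadratic mean. It implies $ES=0$ and $E\|S\|^2<\infty$.

For a vector $R$, we test $R'\theta=R'\theta_0$ against $\theta_n=\theta_0+h/\sqrt n$, where $\delta=R'h>0$. Let $\beta_n$ be the envelope (2) for this problem. If the observations were known to be independent, the envelope would converge to $\Phi(\delta/\omega-z)$, where $\omega^2=R'\mathcal I^{-1}R$.

For $\lambda\ge0$ and $b\ge0$ define

$$
q(\lambda)=\Phi^{-1}\left(\alpha e^\lambda\right),\qquad c(b)=\sup_{\lambda\ge0}\{b\lambda-q(\lambda)\}, \tag{3}
$$

with $q(\lambda)=\infty$ when $\alpha e^\lambda\ge1$. Since $\log\Phi$ is concave, $q$ is convex. It has $q(0)=-z$ and

$$
q'(0)=b_0=\alpha/\phi(z).
$$

Thus $c$ is non-decreasing and Lipschitz, and $c(b)=z$ if and only if $b\le b_0$. By construction,

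$$
e^{-\lambda}\,\Phi\left(b\lambda-c(b)\right)\le\alpha\quad\text{for all }\lambda\ge0. \tag{4}
$$

Call functions $\psi_1,\dots,\psi_G$ and scalars $b\ge0$ and $\gamma$ *feasible* if

$$
E\psi_g=0,\qquad \sum_{g=1}^G\frac{n_g}{n}E\psi_g^2\le1,\qquad \sum_{g=1}^G\frac{n_g}{n}E(\psi_gS)=\gamma R,\qquad \psi_g\ge-\frac{b\sqrt n}{n_g}\ \text{ a.s.} \tag{5}
$$

Set

$$
\Lambda_n=\sup\left\{\delta\gamma-c(b):\ (\psi_1,\dots,\psi_G,b,\gamma)\text{ is feasible}\right\}. \tag{6}
$$

**Theorem 1.** *(Local power envelope). If Assumption 1 holds, then for any sequence of cluster sizes, as $n\to\infty$*

$$
\beta_n-\Phi(\Lambda_n)\to0. \tag{7}
$$

*Furthermore,*

$$
\Lambda_n=\inf\left\{q\left(\frac1{\sqrt n}\sum_{g=1}^GE(t_g-v'S)_+\right)+\left(\sum_{g=1}^G\frac{n_g}{n}\operatorname{var}\left(\max(v'S,t_g)\right)\right)^{1/2}\right\}, \tag{8}
$$

*where the infimum is over $v$ with $R'v=\delta$ and $t_1,\dots,t_G\in[-\infty,\infty)$.*

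Equation (6) describes the test. The first three conditions in (5) say that the $\psi_g$ are normalized estimating functions which are locally insensitive to the nuisance parameters. The fourth ensures that each cluster sum $Y_g=n^{-1/2}\sum_j\psi_g(X_{gj})$ is at least $-b$. With $\widehat\sigma^2=\sum_gY_g^2$, we reject when no $|Y_g|$ is large and $\sum_gY_g/\widehat\sigma>c(b/\widehat\sigma)$.

To see why this controls size, suppose that the expected number of large cluster sums is $\lambda$. Since none is below $-b$, the remaining sums have total mean at most about $b\lambda$. The probability of observing no large sum is at most $e^{-\lambda}$. Inequality (4) balances these two effects.

The proof adds a truncation, a small randomization, and a screen for distant nuisance values. As is usual for an envelope, the resulting test is tuned to $\theta_0$ and $h$.

Equation (8) describes the least favorable dependence. Each cluster has a binary random effect, and its observations are i.i.d. given that effect. In the rare state the whole cluster is drawn from the lower tail of the score. In the common state that tail is depleted, so the data resemble the alternative. All of our upper bounds on power use only such distributions. They therefore apply even to a researcher who knows that the dependence is a random effect.

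## 4 Cluster Size Thresholds

The share of observations in clusters larger than $\kappa\sqrt n$ is

$$
\pi_n(\kappa)=\sum_{g=1}^G\frac{n_g}{n}1\left(n_g>\kappa\sqrt n\right).
$$

Let $\psi^*=R'\mathcal I^{-1}S/\omega$ be the standardized efficient score, and let $B\in(0,\infty]$ be the essential supremum of $-\psi^*$. Define

$$
\kappa^*=\frac{\alpha}{\phi(z)B},
$$

which is zero when $\psi^*$ is unbounded below.

**Corollary 1.** *Suppose that Assumption 1 holds.*

1. *$\beta_n\to\Phi(\delta/\omega-z)$ if and only if $\pi_n(\kappa)\to0$ for every $\kappa>\kappa^*$.*
2. *$\beta_n\to\alpha$ if and only if $\pi_n(\kappa)\to1$ for every $\kappa<\infty$.*

Part 1 shows how far (1) can be weakened. Its first condition can be dropped. Its second need only hold after discarding a vanishing share of the sample. If the efficient score is unbounded below, nothing more is possible. If it is bounded below, clusters may grow to $\kappa^*\sqrt n$. For a Laplace location, or a Bernoulli probability of one half, $B=1$ and $\kappa^*\approx0.485$ at the 5% level.

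Part 2 shows that no moment assumption, not even boundedness, rescues root-$n$ inference when almost all observations are in clusters much larger than $\sqrt n$.

For a numerical illustration take a normal mean, $\alpha=0.05$, and an alternative at which the i.i.d. test has power $0.80$. With 50 clusters of size 50, 200 and 800, the asymptotic envelope $\Phi(\Lambda_n)$ is approximately $0.63$, $0.41$ and $0.22$, respectively.

A test which is valid in a larger model is valid in each submodel. The upper bounds thus apply to tests of a regression, 2SLS or GMM coefficient, through any submodel which satisfies Assumption 1 and has that coefficient as $R'\theta$.

## 5 Finite Sample Bounds

We now allow arbitrary alternatives and drop Assumption 1. Let the null consist of a single marginal $F_0$, and let $F$ be an alternative such that $F$ and $F_0$ are not mutually singular. Write $\beta=\beta(\{F_0\},F)$ and $\rho=f_0/f$, with $\rho=\infty$ where $f=0$. In Sections 5 and 6, unmarked expectations are under $F$. Define

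$$
A(m)=\max_{0\le U\le\rho}\left\{EU-\frac m2\operatorname{var}(U)\right\},\qquad D=-\sum_{g=1}^G\log A(n_g). \tag{9}
$$

The quantity $A(m)$ is the monotone mean-variance functional of Maccheroni, Marinacci, Rustichini and Taboga (2009), evaluated at the likelihood ratio. The cluster size takes the place of risk aversion.

Let $\bar\rho_g$ solve $n_gE(\bar\rho_g-\rho)_+=1$. Set $p_g=\bar\rho_g-1/n_g$ and $\nu_g=n_g\operatorname{var}(\min(\rho,\bar\rho_g))$, and define

$$
\mathcal E=\prod_{g=1}^G\frac{2\sqrt{p_g}+\sum_{j=1}^{n_g}\left(\bar\rho_g-\rho(X_{gj})\right)_+}{2\sqrt{p_g}+p_g-\nu_g}. \tag{10}
$$

**Theorem 2.** *(Finite sample bounds). For any $G\ge1$ and any cluster sizes,*

$$
1-\alpha^{-1}e^{-D/6}\le\beta\le\alpha e^D+\left(De^D\right)^{1/2}. \tag{11}
$$

*The test which rejects when $\mathcal E\ge1/\alpha$ is valid, and its power is at least the left side of (11).*

Thus no valid test has non-trivial power when $D\to0$, while an explicit valid test is consistent when $D\to\infty$. The constants are universal, and we do not claim that they are sharp.

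The theorem also applies to some dependent alternatives. Suppose that under the alternative, $\operatorname{var}(\sum_j\xi(X_{gj}))\le(n_g^2/m_g)\operatorname{var}(\xi)$ for all bounded $\xi$, so that $m_g$ is an effective cluster size. The proof of the lower bound uses only the means and variances of cluster sums. It therefore holds with $m_g$ in place of $n_g$, once the sum in (10) is multiplied by $m_g/n_g$.

If the alternative consists of $m_g$ independent draws, each repeated $n_g/m_g$ times, the upper bound also holds with $m_g$. This is because repeating the data turns a valid test for sizes $n_g$ into a valid test for sizes $m_g$.

## 6 Rates with Large Clusters

Suppose that all clusters have size $m\ge\sqrt n$, so that $G^2\le n$. Define

$$
J=n\max\left\{E\left((1-\rho)_+^2\,\chi\right):\ 0\le\chi\le1,\ E\chi\le G^2/n\right\}. \tag{12}
$$

The function $\chi$ selects $G^2$ of the $n$ observations on average. The maximum selects those which most favor the alternative, and $J$ measures the information they carry.

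**Theorem 3.** *(Equal large clusters). In the setting of Theorem 2, if $n_g=m$ for all $g$ and $G^2\le n$, then*

$$
\sqrt J-\tfrac12\le G\left(1-A(m)\right)\le\sqrt J+\tfrac12J. \tag{13}
$$

*Along any sequence of such problems, $\beta\to\alpha$ if $J\to0$, and $\beta\to1$ if $J\to\infty$.*

Adding observations to $G$ large clusters therefore improves the order of detectable alternatives only through the quality of the best $G^2$ of them.

To obtain rates, take a location family $f(x-\theta)$ with score $S=-f'/f$. Let $x_\epsilon$ be the upper $\epsilon$-quantile of $f$, and let $I(\epsilon)=\int_{x_\epsilon}^\infty S_+^2f$.

**Assumption 2.** *The density $f$ is symmetric and log-concave, $\sqrt f$ is absolutely continuous, and $I(\epsilon)\le C\epsilon S(x_{\epsilon/4})^2$ for $0<\epsilon\le1$.*

**Corollary 2.** *Suppose that Assumption 2 holds, the clusters are of equal size, $G\to\infty$ and $G^2\le n$. Set*

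$$
\Delta_n=\left(nI(G^2/n)\right)^{-1/2}.
$$

*For testing $\theta=0$ against $\theta_n>0$, $\beta\to\alpha$ if $\theta_n/\Delta_n\to0$, and $\beta\to1$ if $\theta_n/\Delta_n\to\infty$.*

In each of the following examples $I(\epsilon)\asymp\epsilon S(x_{\epsilon/4})^2$, and Assumption 2 holds.

**Example 1.** For the logistic density $S(x)=\tanh(x/2)$ is bounded. Then $I(\epsilon)\asymp\epsilon$ and

$$
\Delta_n\asymp1/G.
$$

**Example 2.** For the normal density $S(x)=x$. Then $I(\epsilon)\asymp\epsilon\log(e/\epsilon)$ and

$$
\Delta_n\asymp\frac1{G\sqrt{\log(en/G^2)}}.
$$

**Example 3.** Let $f(x)\propto(1-x^2)_+^{r-1}$ with $r>2$. The score $2(r-1)x/(1-x^2)$ has finite moments only of orders below $r$. Since $1-x_\epsilon\asymp\epsilon^{1/r}$, we find $I(\epsilon)\asymp\epsilon^{1-2/r}$ and

$$
\Delta_n\asymp\frac1G\left(\frac{G^2}{n}\right)^{1/r}.
$$

All three rates equal $n^{-1/2}$ when $G=\sqrt n$. With fewer clusters they are ordered by the tail of the score, and fewer moments give a faster rate. This gain relies on knowing the shape of the marginal.

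The corollary also restricts confidence intervals. An interval with coverage $1-\alpha$ under all dependence cannot have length $o_p(\Delta_n)$ at independent data. If it did, it would give a valid test with power at least $1-\alpha-o(1)$ at some distance $o(\Delta_n)$.

## 7 The Conventional t-Ratio

Although an optimal test does not need the first condition in (1), the usual test does. Let $S$ be a scalar score with mean zero, finite variance and a continuous distribution under $F_0$. Let $M(\epsilon)$ be the expectation of $-S\,1(S\le s_\epsilon)$ under $F_0$, where $s_\epsilon$ is the lower $\epsilon$-quantile.

With $G\ge2$ clusters of size $m$, write $\widetilde S_g$ for the cluster sums and $\overline S_n$ for the sample mean. The cluster-robust score test rejects when

$$
\sqrt n\,\overline S_n>z\,\widehat\Omega_n^{1/2},\qquad \widehat\Omega_n=\frac1n\sum_{g=1}^G\left(\widetilde S_g-m\overline S_n\right)^2. \tag{14}
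$$

**Theorem 4.** *If $\sqrt n\,M(1/G)\to\infty$, then the size of the test (14) over $\mathcal P(F_0)$ converges to one.*

In Example 3, $M(1/G)\asymp G^{-(1-1/r)}$. The test fails once $m/n^{(r-2)/(2(r-1))}\to\infty$, which is the exponent implied by (1).

In Example 2, (14) is the t-test based on the pooled MLE, and $M(1/G)\asymp\sqrt{\log G}/G$. For $\sqrt{n/\log n}\ll m\ll\sqrt n$ its size tends to one. Yet in this range Corollary 1 provides a valid test with no loss of local power.

## 8 Appendix

All upper bounds on power rest on the following construction.

**Lemma 1.** *Let $\widetilde F_g$ be distributions and $p_g\in(0,1]$ be such that $p_g\widetilde F_g\le F_0$. Set $\widetilde P=\bigotimes_g\widetilde F_g^{\,n_g}$. There is a $Q\in\mathcal P(F_0)$ with $Q\ge(\prod_gp_g)\widetilde P$. Hence a test which is valid for $F_0$ rejects with probability at most $\alpha/\prod_gp_g$ under $\widetilde P$.*

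**Proof of Lemma 1:** Write $F_0=p_g\widetilde F_g+(1-p_g)H_g$ for a distribution $H_g$. Draw the clusters independently from $p_g\widetilde F_g^{\,n_g}+(1-p_g)H_g^{n_g}$. ∎

Through the proof of Corollary 1 we use the setting of Section 3. Write

$$
w_g=n_g/n,\qquad u_g=n_g/\sqrt n,\qquad P_0=F_{\theta_0}^n,\qquad P_n=F_{\theta_n}^n .
$$

Given $v$ and thresholds $t_g$, set $y_g=\max(v'S,t_g)$ and

$$
a_g=y_g-Ey_g,\qquad \lambda=n^{-1/2}\sum_gEy_g,\qquad s^2=\sum_gw_gEa_g^2. \tag{15}
$$

The objective in (8) is then $q(\lambda)+s$. Since $\max(\cdot,t_g)$ is 1-Lipschitz,

$$
|a_g|\le|v'S|+E|v'S|. \tag{16}
$$

Assumption 1 and the identity $f_\theta-f_{\theta_0}=2\sqrt{f_{\theta_0}}(\sqrt{f_\theta}-\sqrt{f_{\theta_0}})+(\sqrt{f_\theta}-\sqrt{f_{\theta_0}})^2$ imply that, uniformly over bounded functions $a$ with $Ea=0$,

$$
\int af_\theta=(\theta-\theta_0)'E(aS)+o(\|\theta-\theta_0\|)(Ea^2)^{1/2}+O(\|\theta-\theta_0\|^2)\sup|a|. \tag{17}
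$$

Finally, let $S_L$ be $S1(\|S\|\le L)$ minus its mean. The symmetric matrix $\mathcal I_L=E(S_LS')$ converges to $\mathcal I$ as $L\to\infty$.

The next lemma links the two expressions for $\Lambda_n$.

**Lemma 2.** *(a) For any $v$ with $R'v=\delta$ and any thresholds, $\Lambda_n\le q(\lambda)+s$. Also, $-z\le\Lambda_n\le\delta/\omega-z$.*

*(b) For each $\eta>0$ there are $v$ with $R'v=\delta$, finite thresholds $t_g$, and a scalar $\gamma$ with the following properties. With $\sigma^2=s^2+\eta^2$, $b=q'(\lambda)$ and $\tau=b\sigma$,*

$$
E(v'S-t_g)_+=\tau/u_g,\qquad a_g\ge-\tau/u_g,\qquad \sum_gw_gE(a_gS)=\gamma R, \tag{18}
$$

$$
q(\lambda)+s-\eta\le\delta\gamma/\sigma-c(b)\le\Lambda_n. \tag{19}
$$

**Proof of Lemma 2:** (a) Let $d_g=y_g-v'S\ge0$, so $Ed_g=Ey_g$. For any feasible $(\psi_g,b,\gamma)$, the Cauchy–Schwarz inequality and $w_g/u_g=n^{-1/2}$ give

$$
\delta\gamma=\sum_gw_gE(\psi_gv'S)=\sum_gw_gE(\psi_ga_g)-\sum_gw_gE(\psi_gd_g)\le s+b\lambda.
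$$

The first claim follows from $b\lambda-c(b)\le q(\lambda)$. For the lower bound on $\Lambda_n$ take $\psi_g=0$ and $b=\gamma=0$. For the upper bound take $t_g=-\infty$ and $v=\delta\mathcal I^{-1}R/\omega^2$.

(b) Now let $y_g=v'S+d_g$, where $R'v=\delta$ and the $d_g\ge0$ are arbitrary square integrable functions. Define $a_g$, $\lambda$ and $s$ by (15), and minimize $q(\lambda)+\sigma$ over $(v,d_1,\dots,d_G)$.

The objective is convex and lower semicontinuous, and is finite when all $d_g=0$. On a sublevel set each $Ey_g\ge0$ and each $\operatorname{var}(y_g)$ is bounded. So is $v$, because $(v'S)_+\le|y_g|$ and $E(v'S)_+=E|v'S|/2$ is a norm in $v$. Sublevel sets are thus weakly compact, and a minimizer exists.

At the minimizer, the derivative with respect to $d_g$ in a direction $\xi$ is

$$
\frac{w_g}{\sigma}E\left(\xi\,(a_g+\tau/u_g)\right).
$$

It is non-negative for every $\xi\ge0$ and for $\xi=-d_g$. Hence $a_g\ge-\tau/u_g$ almost surely, with equality where $d_g>0$. It follows that $y_g=\max(v'S,t_g)$ with $t_g=Ey_g-\tau/u_g$. We use this version of $y_g$, which gives the first two parts of (18).

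Varying $v$ orthogonally to $R$, with the $d_g$ fixed, leaves $\lambda$ unchanged. The first-order condition is the third part of (18). Consequently

$$
\delta\gamma=\sum_gw_gE\left(a_g(y_g-d_g)\right)=s^2+\tau\lambda .
$$

By (18), $(a_g/\sigma,b,\gamma/\sigma)$ is feasible, which is the second inequality in (19). Convexity of $q$ and $b=q'(\lambda)$ imply $c(b)=b\lambda-q(\lambda)$. Thus $\delta\gamma/\sigma-c(b)=q(\lambda)+s^2/\sigma$. The first inequality follows since $s^2/\sigma=\sigma-\eta^2/\sigma\ge s-\eta$. ∎

**Lemma 3.** *Suppose that $v$ is bounded in $n$ with $R'v=\delta$, each $t_g$ is either $-\infty$ or in a fixed interval $[-K,K]$, and $O(\sqrt n)$ of the $t_g$ are finite. Then $\beta_n\le\Phi(q(\lambda)+s)+o(1)$.*

**Proof of Lemma 3:** The point $\vartheta=\theta_n-v/\sqrt n$ satisfies the null. For finite $t_g$ define a constant $p_g$ and a density $\widetilde f_g$ by

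$$
p_g\widetilde f_g=\min\left\{f_\vartheta,\ (1-t_g/\sqrt n)f_{\theta_n}\right\}.
$$

For $t_g=-\infty$ set $p_g=1$ and $\widetilde f_g=f_\vartheta$. The expansions below hold in $L^2$, uniformly in $g$. By Assumption 1,

$$
\sqrt{f_\vartheta}=\sqrt{f_{\theta_n}}-\frac{v'S\sqrt{f_{\theta_0}}}{2\sqrt n}+o(n^{-1/2}),
$$

and for finite $t_g$,

$$
\sqrt{(1-t_g/\sqrt n)f_{\theta_n}}=\sqrt{f_{\theta_n}}-\frac{t_g\sqrt{f_{\theta_0}}}{2\sqrt n}+o(n^{-1/2}).
$$

Since the minimum is Lipschitz,

$$
\sqrt{p_g\widetilde f_g}=\sqrt{f_{\theta_n}}-\frac{y_g\sqrt{f_{\theta_0}}}{2\sqrt n}+o(n^{-1/2}).
$$

Squaring and integrating gives $p_g=1-Ey_g/\sqrt n+o(n^{-1/2})$. Only $O(\sqrt n)$ of the $p_g$ differ from one, so $\prod_gp_g=e^{-\lambda+o(1)}$. By Lemma 1, a valid test rejects with probability at most $\alpha e^\lambda+o(1)$ under $\widetilde P$.

Dividing the last display by $\sqrt{p_g}$, and setting $e_g=h'S-a_g$,

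$$
\sqrt{\widetilde f_g}=\sqrt{f_{\theta_0}}\left(1+\frac{e_g}{2\sqrt n}\right)+o(n^{-1/2}).
$$

By (16) the $e_g$ have a common square integrable envelope. We follow the proof of Theorem 7.2 of van der Vaart (1998). Let $L_{gj}=2\{(\widetilde f_g/f_{\theta_0})^{1/2}(X_{gj})-1\}$. Under $P_0$, uniformly in $g$,

$$
E\left(L_{gj}-e_g(X_{gj})/\sqrt n\right)^2=o(1/n),\qquad EL_{gj}=-Ee_g^2/(4n)+o(1/n).
$$

Hence $\max|L_{gj}|=o_p(1)$ and $\sum L_{gj}^2=\sum_gw_gEe_g^2+o_p(1)$. Expanding $2\sum\log(1+L_{gj}/2)$,

$$
\log\frac{d\widetilde P}{dP_0}=\frac1{\sqrt n}\sum_{g,j}e_g(X_{gj})-\frac12\sum_gw_gEe_g^2+o_p(1).
$$

The same expansion holds for $P_n$ with $h'S$ in place of $e_g$.

Pass to a subsequence on which $\lambda$, $s$ and $\sum_gw_gE(a_gS)$ converge. By the Lindeberg CLT and Le Cam's first and third lemmas, $\log(dP_n/d\widetilde P)$ is asymptotically $N(-s^2/2,s^2)$ under $\widetilde P$ and $N(s^2/2,s^2)$ under $P_n$. The Neyman–Pearson lemma at level $\min(1,\alpha e^\lambda)+o(1)$ gives the result. ∎

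**Proof of Theorem 1:** Equation (8) follows from Lemma 2 as $\eta\to0$. For (7), every subsequence has a further subsequence on which one of the following two cases holds, so it suffices to treat each.

*Case A: $\pi_n(\kappa)\to1$ for every $\kappa$.* Take $v=h$, with $t_g=K$ if $u_g>1$ and $t_g=-\infty$ otherwise. At most $\sqrt n$ thresholds are finite. For every $\kappa$,

$$
\lambda=E(K-h'S)_+\sum_{u_g>1}\frac{w_g}{u_g}\le E(K-h'S)_+\left(1-\pi_n(\kappa)+\frac1\kappa\right),
$$

so $\lambda\to0$. Also $s^2\le E(h'S-K)_+^2+o(1)$. Apply Lemmas 2(a) and 3 and let $K\to\infty$. Since $\beta_n\ge\alpha$, we find $\Lambda_n\to-z$ and $\beta_n\to\alpha$.

*Case B: $1-\pi_n(\kappa)\ge\epsilon_0$ for some fixed $\kappa$ and $\epsilon_0>0$.* Fix $\eta\in(0,1)$ and take the solution in Lemma 2(b). By (19), $q(\lambda)+s\le\delta/\omega-z+1$. Thus $s$ is bounded, $\lambda$ is bounded away from $\log(1/\alpha)$, and $\eta b_0\le\tau\le C$.

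Multiply the inequality $E(v'S)_+\le E|a_g|+Ey_g$ by $w_g$ and sum over the clusters with $u_g\le\kappa$. This gives $\epsilon_0E(v'S)_+\le s+\kappa\lambda$. Hence $v$ is bounded, and by (16) the $a_g$ have a square integrable envelope $\bar a$ which does not depend on $n$.

*Step 1: Upper bound.* Replace each threshold above $K$ by $K$, and each threshold below $-K$ by $-\infty$. This does not increase $\lambda$. It changes each $a_g$ in $L^2$, and hence $s$, by at most $(E(|v'S|-K)_+^2)^{1/2}$. This is below $\eta$ for large $K$.

If $t_g\ge-K$, then (18) gives $\tau/u_g\le E|v'S|+K$, so $u_g$ is bounded away from zero. As $\sum_gu_g=\sqrt n$, only $O(\sqrt n)$ thresholds remain finite. Lemma 3 and (19) yield

$$
\beta_n\le\Phi(\Lambda_n+2\eta)+o(1). \tag{20}
$$

*Step 2: The test and its power.* Return to the original thresholds. Pass to a subsequence on which $s$, $\tau$ and $\gamma$ converge. Let $a_g^\circ$ be $a_g$ clipped to $[-n^{1/4},n^{1/4}]$ and then recentered to have mean zero. The envelope $\bar a$ implies $\max_gE(a_g^\circ-a_g)^2\to0$. Set

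$$
Y_g=n^{-1/2}\sum_{j=1}^{n_g}a_g^\circ(X_{gj}).
$$

If $\tau/u_g\le n^{1/4}$, only the upper clip binds and recentering raises the function, so $a_g^\circ\ge-\tau/u_g$. Otherwise $a_g^\circ\ge-n^{1/4}-1$ for large $n$. In both cases

$$
Y_g\ge-\tau\left(1+n^{-1/4}\right). \tag{21}
$$

Since $Ea_g=0$ and $a_g\ge-\tau/u_g$, we have $E|a_g|\le2\tau/u_g$. For every $L$,

$$
w_gEa_g^2\le\frac{2L\tau}{\sqrt n}+E\left(\bar a^2\,1(\bar a>L)\right).
$$

Thus under $P_0$, $\max_g\operatorname{var}(Y_g)\to0$ and $\sum_g\operatorname{var}(Y_g)=s^2+o(1)$. The Lindeberg CLT for the individual observations shows that $\sum_gY_g$ is asymptotically $N(0,s^2)$.

If $s$ has a positive limit, Feller's converse to the CLT implies that the $Y_g$ satisfy the Lindeberg condition. Hence $\max_g|Y_g|=o_p(1)$ and $\sum_gY_g^2=s^2+o_p(1)$. If $s\to0$, both conclusions follow from Markov's inequality. Choose $\zeta_n\to0$ with $P_0(\max_g|Y_g|>\zeta_n)\to0$.

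Let $Z\sim N(0,1)$ be independent of the data, and define

$$
\widehat\sigma^2=\eta^2+\sum_gY_g^2,\qquad 
\mathcal R=\left\{\max_g|Y_g|\le\zeta_n,\ \ \frac{\sum_gY_g+\eta Z}{\widehat\sigma}>c\left(\frac{\tau}{\widehat\sigma}\right)\right\}.
$$

By Le Cam's third lemma and (18), $\sum_gY_g$ is asymptotically $N(\delta\gamma,s^2)$ under $P_n$. Contiguity, (19) and Lemma 2(a) give

$$
P_n(\mathcal R)=\Phi\left(\delta\gamma/\sigma-c(b)\right)+o(1)\ge\Phi(\Lambda_n-\eta)+o(1). \tag{22}
$$

*Step 3: Size near $\theta_0$.* Take any sequence of null values $\theta$ with $\sqrt n(\theta-\theta_0)$ bounded, and any sequence $Q\in\mathcal P(F_\theta)$. By (17), uniformly in $g$,

$$
E_QY_g=w_g\left\{\sqrt n(\theta-\theta_0)'E(a_gS)+o(1)\right\}.
$$

Since $R'(\theta-\theta_0)=0$, (18) implies

$$
\sum_g|E_QY_g|=O(1),\qquad \sum_gE_QY_g\to0. \tag{23}
$$

Let $\varepsilon_g=Q(|Y_g|>\zeta_n)$ and $\ell=\sum_g\varepsilon_g$. The event $\max_g|Y_g|\le\zeta_n$ has probability $\prod_g(1-\varepsilon_g)\le e^{-\ell}$. To show that $Q(\mathcal R)\le\alpha+o(1)$, we may therefore assume that $\ell\le\log(1/\alpha)$ and that this event has positive probability.

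Condition on this event. The $Y_g$ remain independent and are bounded by $\zeta_n$. Let $\mu_g$ be their conditional means and $\mu=\sum_g\mu_g$. By (21),

$$
E_QY_g\ge(1-\varepsilon_g)\mu_g-\tau(1+n^{-1/4})\varepsilon_g .
$$

As $|\mu_g|\le\zeta_n$, this gives $\mu_g\le E_QY_g+(\tau+o(1))\varepsilon_g$ uniformly in $g$. With (23),

$$
\mu\le\tau\ell+o(1),\qquad \sum_g(\mu_g)_+=O(1). \tag{24}
$$

Let $V\ge\eta^2$ be the conditional mean of $\widehat\sigma^2$. Its conditional variance is at most $\zeta_n^2V$, so $\widehat\sigma^2/V\to1$ in conditional probability.

Pass to a subsequence on which $\mu/\sqrt V$ converges in $[-\infty,\infty)$. If the limit is $-\infty$, the conditional rejection probability tends to zero by Chebyshev's inequality, since $c(\cdot)\ge z>0$.

Otherwise, (24) gives $\sum_g|\mu_g|=2\sum_g(\mu_g)_+-\mu=O(\sqrt V)$, and so $\sum_g\mu_g^2\le\zeta_n\sum_g|\mu_g|=o(V)$. The conditional variance of $\sum_gY_g+\eta Z$ is then $V(1+o(1))$. Set $b'=\tau/\sqrt V$. By the CLT for uniformly small summands and (24), the conditional rejection probability is

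$$
\Phi\left(\mu/\sqrt V-c(b')\right)+o(1)\le\Phi\left(b'\ell-c(b')\right)+o(1).
$$

Multiplying by $e^{-\ell}$ and applying (4), we obtain $Q(\mathcal R)\le\alpha+o(1)$.

*Step 4: Size away from $\theta_0$.* There is a bounded vector function $\xi$ with $E\xi=0$ and

$$
\left\|\int\xi f_\theta\right\|\ge\|\theta-\theta_0\|/C\quad\text{for all }\theta\in\Theta .
$$

Indeed, by (17), $S_L$ has this property on an open neighborhood of $\theta_0$ when $\mathcal I_L$ is non-singular. On the compact complement, identification and continuity provide finitely many centered indicator functions whose vector of means is bounded away from zero. Stack these with $S_L$.

For the clusters with $u_g\le\kappa$, the sums $W_g=n^{-1/2}\sum_j\xi(X_{gj})$ are uniformly bounded. Summing over these clusters only, define

$$
\mathcal S=\left\{\Big\|\sum W_g\Big\|\le C_1,\ \ \sum\|W_g\|^2\le C_1\right\}.
$$

Both statistics have bounded means under $P_0$, and so are tight under $P_n$ by contiguity. Choose $C_1$ so that $P_n(\mathcal S)\ge1-\eta$ for large $n$.

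Suppose that $\sqrt n\|\theta-\theta_0\|\to\infty$ and $Q\in\mathcal P(F_\theta)$. Along a subsequence, $V_1=\sum E_Q\|W_g\|^2$ either diverges or is bounded. If it diverges, then $\sum\|W_g\|^2$ diverges in probability, as its variance is $O(V_1)$. If it is bounded, then $\sum W_g$ has bounded variance and a mean of norm at least $\epsilon_0\sqrt n\|\theta-\theta_0\|/C\to\infty$. In either case $Q(\mathcal S)\to0$.

Every sequence of null distributions has a subsequence covered by Step 3 or Step 4. The test which rejects on $\mathcal R\cap\mathcal S$ thus has size at most $\alpha+o(1)$. Rescale it as in Section 2. By (22),

$$
\beta_n\ge\Phi(\Lambda_n-\eta)-\eta+o(1).
$$

Since $\eta$ is arbitrary, this and (20) establish (7). ∎

**Proof of Corollary 1:** For large $L$, let $\psi^L$ be $R'\mathcal I_L^{-1}S_L$ scaled to unit variance. It is bounded with mean zero, and $E(\psi^LS)=\gamma_LR$ with $\gamma_L\to1/\omega$ as $L\to\infty$.

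*Part 1, sufficiency.* If $B<\infty$, fix $\kappa>\kappa^*$ and take $\psi_g=\psi^*1(u_g\le\kappa)$ and $b=\kappa B$. Then

$$
\Lambda_n\ge\delta(1-\pi_n(\kappa))/\omega-c(\kappa B).
$$

Let $n\to\infty$ and then $\kappa\downarrow\kappa^*$, so that $c(\kappa B)\to z$. If $B=\infty$, take $\kappa=b_0/\sup|\psi^L|$, $\psi_g=\psi^L1(u_g\le\kappa)$ and $b=b_0$. Then $\Lambda_n\ge\delta\gamma_L(1-\pi_n(\kappa))-z$. Let $n\to\infty$ and then $L\to\infty$. In both cases $\Lambda_n\to\delta/\omega-z$, and Theorem 1 applies.

*Part 1, necessity.* By Theorem 1 there are feasible $(\psi_g,b,\gamma)$ with $\delta\gamma-c(b)\to\delta/\omega-z$. Feasibility gives $\sum_gw_gE(\psi_g\psi^*)=\gamma\omega$, so

$$
0\le\sum_gw_gE(\psi_g-\psi^*)^2\le2-2\gamma\omega. \tag{25}
$$

As $\gamma\omega\le1$ and $c(b)\ge z$, we must have $\gamma\omega\to1$ and $c(b)\to z$. The latter implies $\limsup b\le b_0$.

Given $\kappa>\kappa^*$, choose $b_1>b_0$ with $b_1/\kappa<B$. For large $n$, $\psi_g\ge-b_1/\kappa$ whenever $u_g>\kappa$. The sum in (25) is then at least $\pi_n(\kappa)E(-\psi^*-b_1/\kappa)_+^2$. This expectation is positive, so $\pi_n(\kappa)\to0$.

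*Part 2.* Sufficiency is Case A above. For necessity, suppose that $1-\pi_n(\kappa)\ge\epsilon_0>0$ along a subsequence. Fix a large $L$, and choose $x\in(0,1]$ with $x\kappa\sup|\psi^L|\le b_0$. Taking $\psi_g=x\psi^L1(u_g\le\kappa)$ and $b=b_0$ gives $\Lambda_n\ge\delta x\gamma_L\epsilon_0-z$. Hence $\beta_n$ does not converge to $\alpha$. ∎

**Proof of Theorem 2:** Fix a cluster, write $m=n_g$, and drop the subscript $g$. The function $x\mapsto E(x-\rho)_+$ is continuous, vanishes at zero, and increases strictly to infinity once it is positive. So $\bar\rho>0$ is well defined. Let

$$
U^*=\min(\rho,\bar\rho),\qquad \xi=\bar\rho-U^*=(\bar\rho-\rho)_+ .
$$

Then $EU^*=p$, and $0<p\le E\rho\le1$. The objective in (9) is concave. Its gradient at $U^*$ is $1-m(U^*-p)=m\xi$, which is non-negative and vanishes where $U^*<\rho$. Thus $U^*$ is the maximizer and $A(m)=p-\nu/2$.

The sum $Y=\sum_j\xi(X_{gj})$ has mean 1 and variance $\nu$ under $F^n$. Under any $Q\in\mathcal P(F_0)$ its mean is

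$$
mE(\rho\xi)=mE\left((\bar\rho-\xi)\xi\right)=\bar\rho-1/m-\nu=p-\nu .
$$

In particular $\nu\le p$. Each factor in (10) is positive with mean one under $Q$, and the factors are independent. Validity follows from Markov's inequality.

*Lower bound.* Let $a=2\sqrt p$. Since $Y\ge0$,

$$
\frac1{a+Y}\le\frac1{a+1}-\frac{Y-1}{(a+1)^2}+\frac{(Y-1)^2}{a(a+1)^2}.
$$

Therefore, under $F^n$,

$$
E\,\frac{a+p-\nu}{a+Y}\le\frac{a+p}{a+1}\left(1-\frac{\nu}{a+p}\right)\left(1+\frac{\nu}{a(a+1)}\right)\le p^{1/3}e^{-\nu/6}. \tag{26}
$$

The last step uses two facts. First, with $y=p^{1/6}$, the inequality $(a+p)/(a+1)\le p^{1/3}$ is equivalent to $(1-y)^3(1+y)\ge0$. Second,

$$
\frac1{a+p}-\frac1{a(a+1)}=\frac3{2(2+\sqrt p)(1+2\sqrt p)}\ge\frac16 .
$$

Now set $x=\nu/p\in[0,1]$. Since $x=\nu+x(1-p)\le\nu-\log p$,

$$
A(m)=p(1-x/2)\ge pe^{-x}\ge p^2e^{-\nu}.
$$

So (26) is at most $A(m)^{1/6}$. Multiplying across clusters gives $E(1/\mathcal E)\le e^{-D/6}$. By Markov's inequality, $F^n(\mathcal E<1/\alpha)\le\alpha^{-1}e^{-D/6}$.

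*Upper bound.* Let $\widetilde F_g$ have density $U_g^*/p_g$ with respect to $F$. Then $p_g\widetilde F_g\le F_0$, and $\prod_gp_g\ge\prod_gA(n_g)=e^{-D}$. By Lemma 1, a valid test rejects with probability at most $\alpha e^D$ under $\widetilde P$.

The Kullback–Leibler divergence of $\widetilde P$ from $F^n$ is at most the sum of the chi-square divergences of its coordinates, which is $\sum_g\nu_g/p_g^2$. Since $p_g\ge e^{-D}$ and $\nu_g/p_g\le-2\log A(n_g)$, this is at most $2De^D$. By Pinsker's inequality, the rejection probabilities under $\widetilde P$ and $F^n$ differ by at most $(De^D)^{1/2}$. ∎

**Proof of Theorem 3:** Let $W=1-\rho$, so $W\le1$ and $EW\ge0$. Set $\epsilon=G^2/n=G/m$. Choose $t\in[0,1]$ and $0\le\chi\le1$ such that $\chi=1$ where $W_+>t$, $\chi=0$ where $W_+<t$, and $E\chi=\epsilon$. This $\chi$ attains the maximum in (12). By the Cauchy–Schwarz inequality,

$$
E(W_+\chi)\le(\epsilon J/n)^{1/2}=\sqrt J/m. \tag{27}
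$$

For the upper bound in (13) take $U=\min(\rho,1-t)$, so that $1-U=t+(W-t)_+$. Then

$$
1-EU\le t+\frac{E(W-t)_+}{\epsilon}=\frac{E(W_+\chi)}{\epsilon}\le\frac{\sqrt J}{G},\qquad 
\operatorname{var}(U)\le E(W-t)_+^2\le\frac Jn .
$$

Substituting in (9) gives the bound.

For the lower bound we may assume $J>0$. Let $\xi\ge0$ be bounded with $E\xi=1$. For any $0\le U\le\rho$ with finite variance,

$$
EU=E(\xi U)-\operatorname{cov}(\xi,U)\le E(\xi\rho)+\frac{\operatorname{var}(\xi)}{2m}+\frac m2\operatorname{var}(U).
$$

Hence $1-A(m)\ge E(\xi W)-\operatorname{var}(\xi)/(2m)$. Take $\zeta=mW_+\chi/\sqrt J$ and $\xi=1-E\zeta+\zeta$. By (27), $E\zeta\le1$, so $\xi\ge0$. Furthermore,

$$
E(\xi W)\ge E(\zeta W)=\sqrt J/G,\qquad \operatorname{var}(\xi)\le E\zeta^2\le m/G .
$$

This establishes (13).

Finally, $D=-G\log A(m)$ tends to zero if $J\to0$, and $D\ge G(1-A(m))\to\infty$ if $J\to\infty$. Apply Theorem 2. ∎

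**Proof of Corollary 2:** Write $\theta=\theta_n$ and $\epsilon=G^2/n$. If the null and alternative marginals are mutually singular then $\beta=1$, so suppose that they are not. Under the alternative $X=\theta+Z$, where $Z$ has density $f$, and $\rho=f(Z+\theta)/f(Z)$. By log-concavity $\rho$ is non-increasing in $Z$, so

$$
J=nE\left((1-\rho)_+^2\,1(Z>x_\epsilon)\right).
$$

Using $(1-\rho)_+\le2(1-\sqrt\rho)_+$, the derivative $(\sqrt f)'=-S\sqrt f/2$, and the Cauchy–Schwarz inequality,

$$
J\le4n\int_{x_\epsilon}^\infty\left(\sqrt{f(x)}-\sqrt{f(x+\theta)}\right)_+^2dx
\le n\theta\int_0^\theta\!\!\int_{x_\epsilon}^\infty(S_+^2f)(x+t)\,dx\,dt
\le\left(\frac{\theta}{\Delta_n}\right)^2 .
$$

Log-concavity also gives $\rho\le e^{-\theta S(Z)}$, with $S$ non-decreasing. Thus $1-\rho\ge\frac12\min(\theta S(x_{\epsilon/4}),1)$ when $Z>x_{\epsilon/4}$. By Assumption 2,

$$
J\ge\frac{n\epsilon}{16}\min\left(\theta^2S(x_{\epsilon/4})^2,\,1\right)\ge\frac1{16}\min\left(\frac{\theta^2}{C\Delta_n^2},\,G^2\right).
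$$

The result follows from Theorem 3. The singular case cannot arise for large $n$ when $\theta/\Delta_n\to0$, since monotonicity of $S$ gives $I(\epsilon)\ge\epsilon I(1)$ and hence $\Delta_n=O(1/G)$. ∎

**Proof of Theorem 4:** Fix $\eta\in(0,1)$. The function $M(\epsilon)=-\int_0^\epsilon s_u\,du$ is concave with $M(0)=0$, so $M(\eta/G)\ge\eta M(1/G)$. Let $\widetilde F$ be $F_0$ conditioned on $S>s_{\eta/G}$. Then $(1-\eta/G)\widetilde F\le F_0$.

Under $\widetilde F$ the score has bounded variance and mean at least $\eta M(1/G)$. Under $\widetilde F^n$, therefore, $\sqrt n\,\overline S_n\to\infty$ in probability while $E\widehat\Omega_n$ is bounded. So (14) rejects with probability tending to one.

Under the null distribution of Lemma 1, the rejection probability is at least $(1-\eta/G)^G-o(1)\ge1-\eta-o(1)$. Let $\eta\to0$. ∎
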